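\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\title{When Generalization Requires Privacy:\\ A Sharp Privacy--Accuracy Curve for DP-GD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private gradient descent (DP-GD) is expected to lose accuracy as its privacy guarantee is strengthened. Shi, Wang, Zhang and Cao found a task on which it outperforms gradient descent (GD) with small initialization. We prove that privacy itself can be \emph{necessary} for generalization. We study non-convex losses whose test loss is a strongly convex function of a $k$-dimensional signal. With $n$ examples and signal-to-noise ratio $s\le n^{-1/2}$, the best worst-case error of DP-GD at Gaussian privacy level $\mu$ is, up to one logarithm,
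\[
\min\big\{1,\ \mu^2+k/(ns\mu)^2\big\}.
\]
Beyond a small optimal level, weaker privacy thus means lower accuracy. Moreover, we construct a single task on which every run of polynomial length with error $\alpha\ge1/n$ is $\tilde O(\sqrt\alpha)$-private, once this level is below one. This holds for every step size, noise level and initialization scale, and extends to every batch size. Finally, privacy can be necessary even for smooth convex losses. On one such task, every run that exceeds a prescribed privacy budget has excess test loss $\Omega(n^{-1/2})$, while a run within the budget attains $O(1/n)$.
\end{abstract}

\section{Introduction}
Models trained on personal records can reveal those records. The standard remedy is differential privacy (DP) \cite{DR14}, and the standard algorithm is DP-GD, which perturbs every gradient by Gaussian noise \cite{Abadi16}. Its usual error bounds consist of the non-private error plus a price of privacy, and they improve as the privacy budget grows \cite{BFTT19}.

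Shi et al.\ \cite{Shi25} challenged this picture. They gave a signal--noise task on which a two-layer convolutional network generalizes when trained by DP-GD, but memorizes noise when trained by GD. Their result leaves two gaps. First, GD is analyzed only from a small initialization, and the injected noise helps by lifting the filters past an activation threshold. So the comparison does not rule out a better tuned GD. Second, their successful run happens to be private, but nothing shows that it has to be. A much smaller noise, useless for privacy, might work equally well. Behind their work lies the following question:
\begin{center}
\textit{Are there learning tasks on which gradient descent, however it is tuned,\\ generalizes only if it is differentially private?}
\end{center}
We show that there are, and we determine how much privacy is needed. Our contributions are as follows.
\begin{itemize}
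\item We construct one task on which the error of \emph{every} run bounds its privacy loss (Theorem~\ref{thm:nec}). The test loss is a convex quadratic, so GD with infinite data solves the task. The only obstacle is memorization.
\item We show that DP-GD learns every problem in a broad signal--noise class (Theorem~\ref{thm:suf}). The upper and lower bounds match and give a U-shaped privacy--accuracy curve (Theorem~\ref{thm:curve}). In the worst case, DP-GD needs about $\mathrm{SNR}^{-1}$ examples and GD needs $\Omega(\mathrm{SNR}^{-2})$. If the test loss is ill-conditioned, GD can fail at any SNR (Theorem~\ref{thm:pin}).
\item We show, by a different mechanism, that privacy can be necessary for a smooth convex loss (Theorem~\ref{thm:cvx}).
\end{itemize}
Our lower bounds use losses built for the purpose. We do not claim that privacy is necessary for the network of \cite{Shi25}.

\medskip
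\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$ and $\|X\|_{L^2}=(\E X^2)^{1/2}$. For an angle $\psi$, the symbol $|\psi|\in[0,\pi]$ denotes its distance to $2\pi\mathbb Z$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms.

\section{Related Work}
\noindent\textbf{Benefits of injected noise.} Noise can free an iterate from spurious minima of the test loss \cite{Zhou19} or of the training loss \cite{ZLC17}. In the signal--noise model of \cite{Cao22}, label noise \cite{Huang25} and privacy noise \cite{Shi25} improve on GD when GD has prescribed hyperparameters. Other analyses of such models emphasize the harm done by privacy noise \cite{Ding25,XC26}. Boudou et al.\ \cite{Boudou26} find that generalization depends non-monotonically on privacy noise in distributed learning with Byzantine participants. To our knowledge, no earlier result deduces the privacy of a run from its accuracy.

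\smallskip
\noindent\textbf{Privacy and generalization.} Privacy implies generalization for adaptively chosen queries \cite{Dwork15,BNSSSU16}, and this has been applied to gradients \cite{ZCB18}. Theorem~\ref{thm:suf} is an application of that known idea, and our main contribution is its converse. Lower bounds in adaptive data analysis use an adversarial analyst \cite{HU14}, whereas here the analyst is GD on a fixed smooth loss. Purpose-built losses have been used to make GD overfit \cite{AKL21}, and to make the last iterate leak as much as composition allows \cite{Ann24}. Our non-convex task borrows from the Neyman--Scott problem \cite{NS48}, where fitting one nuisance parameter per example biases a shared parameter. Our convex task uses the entropic drift of a diffusion in a widening channel \cite{Zwanzig92}.

\section{Problem Setting}
A learning problem consists of a data domain $\mathcal Z$, a loss $\ell(w;z)$ that is continuously differentiable in $w$, and a distribution $\cD$ on $\mathcal Z$. The training set $S=(z_1,\dots,z_n)$ is i.i.d.\ from $\cD$. The test loss is $L_\cD(w)=\E_{z\sim\cD}\,\ell(w;z)$.

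\begin{definition}\label{def:class}
Let $k\ge1$, $s\in(0,1]$ and $\Lambda\ge1$. The class $\cP(k,s,\Lambda)$ consists of the problems with weights $w=(u,v)\in\R^k\times\R^d$, for any $d$, that have the following properties. Write $\theta=su$.
\begin{enumerate}
\item For all $w$ and all $z,z'\in\mathcal Z$,
\begin{equation}\label{eq:sens}
\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le1 .
\end{equation}
\item For all $w$ and all $z,z'\in\mathcal Z$, we have $\|\nabla_u\ell(w;z)-\nabla_u\ell(w;z')\|\le s$.
\item $L_\cD(w)=F(\theta)$, where $\frac14I\preceq\nabla^2F\preceq\Lambda I$ and the minimizer $\theta^*$ of $F$ has norm at most $2$.
\end{enumerate}
\end{definition}

The weights $u$ carry the signal, and the weights $v$ can only fit noise. We call $s$ the signal-to-noise ratio (SNR). It plays the role of the ratio between the signal and noise patch norms in \cite{Shi25}. The individual losses may be non-convex.

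\medskip
\noindent\textbf{Training algorithm.} We draw $w^{(0)}\sim N(0,\sigma_0^2I)$ and, for $t=0,\dots,T-1$, set
\[
w^{(t+1)}=w^{(t)}-\eta\Big(\frac1B\sum_{i\in\mathcal B_t}\nabla\ell(w^{(t)};z_i)+b_t\Big),\qquad b_t\sim N(0,\sigma_b^2I).
\]
The batches $\mathcal B_t$ are independent uniform subsets of $[n]$ of size $B$. Unless stated otherwise $B=n$, which is the algorithm of \cite{Shi25}. A \emph{run} is any choice of $\eta>0$, $\sigma_b\ge0$, $\sigma_0\ge0$ and $T\ge1$. The choice may depend on $n$ and on the problem. The algorithm commutes with rotations, so it makes no use of the splitting $w=(u,v)$. Its error is
\[
\cE=\E\|\theta^{(T)}-\theta^*\|^2,
\]
and its expected excess test loss lies between $\cE/8$ and $\Lambda\cE/2$.

\medskip
\noindent\textbf{Privacy level.} An algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) if its outputs on any two datasets that differ in one example are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ \cite{DRS22}. The \emph{privacy level} of a run is
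\[
\mu=\frac{\sqrt T}{n\sigma_b}\in(0,\infty].
\]
Under \eqref{eq:sens}, a full-batch run is $\mu$-GDP. It is therefore $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. These guarantees hold for all datasets in $\mathcal Z^n$. Noiseless GD has $\mu=\infty$.

\section{Main Results}
We first show that weakly private runs memorize noise, and then that strongly private runs learn the signal. The last subsection treats convex losses.

\subsection{Noise Memorization without Privacy}
\begin{condition}\label{cond}
The sample size satisfies $n\ge C$, the signal dimension satisfies $k\ge2$, and the SNR satisfies $ns^2\le1$.
\end{condition}
This SNR range lies below that of the DP-GD guarantee in \cite{Shi25}, which requires $n\cdot\mathrm{SNR}^2$ to be large.

\begin{theorem}\label{thm:nec}
Under Condition~\ref{cond}, for every $\Lambda\ge1$ there is a problem in $\cP(k,s,\Lambda)$, with $d=n^2$ and a quadratic test loss, on which every run with any batch size $B\ge n/\Lambda$ has the following properties.
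\begin{enumerate}
\item Weak privacy forces error:
\[
\sqrt{\cE}\ \ge\ \frac{c\min\{1,\mu\}}{\log^2(nT)}-\frac1{\sqrt n}.
\]
\item Noiseless training fails at all times: if $\sigma_b=0$, then $\cE\ge c$.
\item Accuracy implies privacy. Let $\mu_*=C(\sqrt\cE+n^{-1/2})\log^2(nT)$. If $B=n$ and $\mu_*<1$, the run is $\mu_*$-GDP. If $\Lambda\ge n^2$, $\delta\in(0,1)$ and $\mu_*\log(3T/\delta)<1$, then for any batch size the run is $(20\mu_*\log(3T/\delta),\delta)$-DP.
\end{enumerate}
\end{theorem}

At higher SNR, noiseless training can still fail if the test loss is ill-conditioned.

\begin{theorem}\label{thm:pin}
Let $k\ge2$, $ns^2\ge1$ and $\Lambda\ge Cns^2$. There is a problem in $\cP(k,s,\Lambda)$ on which every full-batch run with $\sigma_b=0$ has $\cE\ge0.01$.
\end{theorem}

\noindent\textbf{Overview of proof technique.} An example $z=(y,I,W,\phi)$ consists of a label $y\in[\frac12,1]$, an index $I\in[n^2]$, a width $W>0$ and an angle $\phi$. The loss is
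\begin{equation}\label{eq:loss}
\ell(w;z)=\frac18(\theta_1-y)^2+\frac\Lambda2\Big[(\theta_2-1)^2+\sum_{l\ge3}\theta_l^2\Big]-\frac14\big(W-g(\theta_1)\big)\cos\Big(\frac{v_I}{W}+\phi\Big).
\end{equation}
Under $\cD$ we have $y=1$, the variables $I,W,\phi$ are independent, and $I$ and $\phi$ are uniform. For Theorem~\ref{thm:nec} we take $g=\arctan$, and $W$ takes the values
\begin{equation}\label{eq:widths}
W_j=\frac{2^{j+2}}{ns^2}\quad\text{with probability}\quad p_j=\frac1{(j+1)(j+2)},\qquad j=0,1,\dots
\end{equation}

The cosine has mean zero on test data. On training data, each example pulls its own coordinate into a well where the cosine is positive. The wells are periodic and randomly shifted, so no initialization avoids them. Only fresh noise keeps a coordinate out of them.

Over the whole run, one example can move its coordinate by about $\eta T/n$, while the noise moves it by $\eta\sigma_b\sqrt T$. \emph{The ratio of these two distances is exactly $\mu$.} For wells of the matching width, the mean training cosine is therefore at least $c\min\{1,\mu\}$. This pushes $\theta_1$ away from its optimum by a comparable amount. The mixture \eqref{eq:widths} contains a matching width for every run that is long enough to learn the signal.

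\subsection{Signal Learning of DP-GD}
\begin{theorem}\label{result:up}\label{thm:suf}
Let $\mu\in(0,1]$ and $\alpha=\min\{\mu^2,1/\Lambda\}$. Choose $\sigma_0=0$, $\eta=\alpha/s^2$, $T=\lceil16\log(e/\mu)/\alpha\rceil$ and $\sigma_b=\sqrt T/(n\mu)$. On every problem in $\cP(k,s,\Lambda)$, this run is $\mu$-GDP and
\[
\cE\le C\Big(\mu^2+\frac{k\log(e/\mu)}{(ns\mu)^2}\Big).
\]
\end{theorem}

The bound depends on neither $d$ nor $\Lambda$. Take $k=2$ and $s=n^{-1/2}$. On the task of Theorem~\ref{thm:nec}, DP-GD reaches error $\tilde O(n^{-1/2})$ at $\mu=n^{-1/4}$, and every full-batch run of polynomial length that does as well is $\tilde O(n^{-1/4})$-GDP. A user who tunes for accuracy alone ends up with a private algorithm. On the task of Theorem~\ref{thm:pin} with $s=1$, DP-GD reaches error $\tilde O(1/n)$, while every tuning of GD has constant error.

Let $\mathcal R(\mu)$ be the infimum, over full-batch runs with privacy level exactly $\mu$, of the worst-case error over $\cP(k,s,\Lambda)$.

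\begin{theorem}\label{thm:curve}
Under Condition~\ref{cond}, for all $\Lambda\ge1$ and $\mu\in(0,\infty]$,
\[
c\min\Big\{1,\ \mu^2+\frac{k}{(ns\mu)^2}\Big\}\ \le\ \mathcal R(\mu)\ \le\ C\min\Big\{1,\ \mu^2+\frac{k\log(e+1/\mu)}{(ns\mu)^2}\Big\}.
\]
\end{theorem}

Up to the logarithm, the error vanishes if and only if $\sqrt k/(ns)\ll\mu\ll1$. The familiar trade-off holds below $\mu\approx k^{1/4}/\sqrt{ns}$, and it is reversed above that level.

\subsection{Privacy Is Necessary for a Convex Loss}
\begin{theorem}\label{thm:cvx}
Fix $\mu_0\in(0,1]$ and let $n\ge n_0(\mu_0)$. There is a problem of dimension at most $n$ whose loss is convex, $2$-smooth and satisfies \eqref{eq:sens}, and whose test loss has a minimizer of norm at most $2$, such that:
\begin{enumerate}
\item Every run with $\mu>\mu_0$ has $\E L_\cD(w^{(T)})-\min L_\cD\ge c/\sqrt n$. This includes every run that is not $\mu_0$-GDP.
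\item Some $\mu_0$-GDP run has $\E L_\cD(w^{(T)})-\min L_\cD\le C/n$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Overview of proof technique.} The privacy level equals $\eta T/(n\rho)$, where $\rho=\eta\sigma_b\sqrt T$ is the accumulated noise. One block of the loss overfits unless $\eta T=O(\sqrt n)$. Another block has its optimum along the axis of a narrow cone, and the slope is too shallow for GD to get there in that time. Noise makes the iterate press against the wall of the cone, which drives it along the axis. A random initialization presses only once, and its effect is smaller by the opening angle. An accurate run therefore has small $\eta T$ and large $\rho$, and so it is private.

\section{Conclusion and Future Work}
For gradient descent, the implication from privacy to generalization has a converse. On the problems constructed here, the noise needed for accuracy is the noise needed for privacy, and no choice of initialization scale, step size or stopping time can replace it.

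Our results concern constant hyperparameters without clipping or momentum, as in \cite{Shi25}. Some restriction on schedules is unavoidable in a lower bound stated through $\mu$, since appending steps of length zero raises $\mu$ without changing the output. The network of \cite{Shi25} lies outside Definition~\ref{def:class}, because its test loss depends on the noise weights. It remains open whether privacy can be necessary for such standard architectures.

\appendix
\section{Preliminary Lemmas}
The first lemma collects standard privacy accounting.

\begin{lemma}\label{lem:dp}
Assume \eqref{eq:sens}.
\begin{enumerate}
\item If $B=n$, the trajectory is $\mu$-GDP, and its laws $P,Q$ on neighboring datasets satisfy $\chi^2(P\|Q)\le e^{\mu^2}-1$.
\item Let $\delta\in(0,1)$ and $L=\log(3T/\delta)$. If $T\ge4n^2$ and $\mu L\le1$, then for any $B$ the run is $(20\mu L,\delta)$-DP.
\end{enumerate}
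\end{lemma}
\begin{proof}
A full-batch step is a Gaussian mechanism with sensitivity $1/n$. It is $(n\sigma_b)^{-1}$-GDP, and its R\'enyi divergence of order two is at most $(n\sigma_b)^{-2}$. Squared GDP parameters and R\'enyi bounds add under adaptive composition \cite{DRS22,Mironov17}. This gives part 1.

For part 2, note that $\sigma_b\ge2/\mu$. Given its batch, a step is $(\varepsilon_0,\delta/(2T))$-DP with $\varepsilon_0=\sqrt{2L}/(B\sigma_b)<1$ \cite{DR14}. Subsampling replaces $\varepsilon_0$ by $\varepsilon_1=\log(1+\frac Bn(e^{\varepsilon_0}-1))\le\min\{1,2\mu\sqrt{2L/T}\}$ \cite{BBG18}. Advanced composition \cite{DR14} gives $(\varepsilon,\delta)$-DP with
\[
\varepsilon=\varepsilon_1\sqrt{2T\log(2/\delta)}+T\varepsilon_1(e^{\varepsilon_1}-1)\le4\mu L+16\mu^2L\le20\mu L.\qedhere
\]
\end{proof}

For $x\in[0,\pi]$, let $Q_\nu(x)$ be the law of the angular distance $|x+\nu\xi|$, where $\xi\sim N(0,1)$. This is the law at time $\nu^2$ of Brownian motion on $[0,\pi]$ reflected at both ends. It preserves the uniform distribution. It is also stochastically increasing in $x$, because two such motions can be made to coalesce when they meet.

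\begin{lemma}\label{lem:chain}
Let $\gamma>0$ and $\nu\ge0$. Let $\omega_t$ be i.i.d.\ with mean one and $0\le\gamma\omega_t\le1$. Let $X_0$ be a uniform angle and
\[
X_{t+1}=X_t-\gamma\omega_t\sin X_t+\nu\xi_t,\qquad\xi_t\sim N(0,1),
\]
with all inputs independent. Then $c_t(\gamma,\nu):=\E\cos X_t$ is nonnegative and nondecreasing in $t$. If $\gamma m\le\frac14$ and $\nu^2m\le1$, then $c_m(\gamma,\nu)\ge\gamma m/14$.
\end{lemma}
\begin{proof}
The map $x\mapsto x-\gamma\omega\sin x$ is nondecreasing on $[0,\pi]$ and takes values in $[0,x]$. Hence $|X_t|$ is a stochastically monotone Markov chain, and $|X_1|$ is stochastically smaller than $|X_0|$. By induction $|X_t|$ decreases stochastically. Since $c_0=0$, the first claim follows.

The angle $X_t$ is a uniform angle plus a drift whose mean absolute value is at most $\gamma t$. Since $\sin^2$ is $1$-Lipschitz, $\E\sin^2X_t\ge\frac12-\gamma t\ge\frac14$ for $t\le m$. Taylor's formula gives $\cos(x-\gamma\omega\sin x)\ge\cos x+\frac12\gamma\omega\sin^2x$. Thus $c_{t+1}\ge e^{-\nu^2/2}(c_t+\gamma/8)$ for $t<m$, and $c_m\ge e^{-1/2}\gamma m/8\ge\gamma m/14$.
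\end{proof}

\section{Noise Memorization without Privacy}
\subsection{The Dynamics}
Consider \eqref{eq:loss} with any smooth $g$ such that $|g'|\le1$ and $|g|\le W/2$ for all widths in the data domain. Under Condition~\ref{cond} this holds for $g=\arctan$ and the widths \eqref{eq:widths}, because $W_j\ge4$.

The gradients of two examples differ by at most $\frac s4(\frac12+2)=\frac{5s}8$ in $u$, and by at most $2\cdot\frac14\cdot\frac32=\frac34$ in $v$. Averaging over $\phi$ removes the cosine. So $F$ is quadratic, with Hessian $\mathrm{diag}(\frac14,\Lambda,\dots,\Lambda)$ and minimizer $(1,1,0,\dots,0)$. The problem therefore belongs to $\cP(k,s,\Lambda)$.

Put $a=\eta s^2/4$. We have $|\E\theta_2^{(T)}-1|=|1-4a\Lambda|^T$, so
\begin{equation}\label{eq:stable}
\cE\ge1\quad\text{unless}\quad a<\frac1{2\Lambda}.
\end{equation}
The indices $I_1,\dots,I_n$ are distinct with probability at least $\frac12$. In the rest of this section, probabilities and expectations are conditional on this event, except in $\cE$ itself. With $e_t=1-\theta_1^{(t)}$, this gives $\cE\ge\frac12\|e_T\|_{L^2}^2$.

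Define $\psi_i^{(t)}=v^{(t)}_{I_i}/W^{(i)}+\phi_i$, where $W^{(i)}$ is the width of example $i$. Define also $\omega_{i,t}=\frac nB\mathbf 1\{i\in\mathcal B_t\}$. The initial angles are i.i.d.\ uniform, and they are independent of the widths and of $w^{(0)}$. The update rule reads
\begin{align}
\psi_i^{(t+1)}&=\psi_i^{(t)}-A_{i,t}\,\frac{\eta\,\omega_{i,t}}{8nW^{(i)}}\sin\psi_i^{(t)}+\frac{\eta\sigma_b}{W^{(i)}}\,\xi_{i,t},\label{eq:psi}\\
e_{t+1}&=(1-a)e_t+a\,g'(\theta_1^{(t)})\,\frac1n\sum_{i=1}^n\omega_{i,t}\cos\psi_i^{(t)}+s\eta\sigma_b\,\xi_{0,t}.\label{eq:e}
\end{align}
Here $A_{i,t}=2(1-g(\theta_1^{(t)})/W^{(i)})\in[1,3]$, and the $\xi_{i,t}$ are independent standard Gaussians. We measure memorization by $M_t=\frac1n\sum_i\cos\psi_i^{(t)}$.

\subsection{Memorization Biases the Signal}
In this subsection $g=\arctan$ and $B\ge n/\Lambda$. The widths are $W_j$, with an arbitrary probability vector $(p_j)$. Put
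\begin{equation}\label{eq:gamma}
\gamma_j=\frac{\eta}{8nW_j}=\frac{a}{2^{j+3}},\qquad\nu_j=\frac{\eta\sigma_b}{W_j}=\frac{8\gamma_j\sqrt T}{\mu},\qquad\beta_t=\sum_jp_j\,c_t(\gamma_j,\nu_j),
\end{equation}
where $c_t$ is computed with $\omega_t$ distributed as $\omega_{1,t}$. If $a<1/(2\Lambda)$, then $3\gamma_j\omega_{i,t}\le1$, so Lemma~\ref{lem:chain} applies.

\begin{lemma}\label{lem:compare}
If $a<1/(2\Lambda)$, there are random variables $\bar M_t\le M_t$ with mean $\beta_t$ and variance at most $1/n$.
\end{lemma}
\begin{proof}
Suppose example $i$ has width $W_j$, and let $f_{i,t}(x)=x-\gamma_j\omega_{i,t}\sin x$. Condition on the sample, on $w^{(0)}$, on all batches, and on the noise before step $t$. By \eqref{eq:psi}, the variables $|\psi_i^{(t+1)}|$ are then independent, with laws $Q_{\nu_j}(x_{i,t})$ for some $0\le x_{i,t}\le f_{i,t}(|\psi_i^{(t)}|)$.

If $\sigma_b>0$, let $U_{i,t}$ be the distribution function of this law evaluated at $|\psi_i^{(t+1)}|$. The $U_{i,t}$ are i.i.d.\ uniform on $[0,1]$, and they are independent of the sample, the initialization and the batches. Set $Y_{i,0}=|\psi_i^{(0)}|$, and let $Y_{i,t+1}$ be the $U_{i,t}$-quantile of $Q_{\nu_j}(f_{i,t}(Y_{i,t}))$. If $\sigma_b=0$, set $Y_{i,t+1}=f_{i,t}(Y_{i,t})$ instead.

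By monotonicity, $|\psi_i^{(t)}|\le Y_{i,t}$ for all $t$. Given its width, $Y_{i,t}$ has the law of $|X_t|$ in Lemma~\ref{lem:chain}. So $\bar M_t=\frac1n\sum_i\cos Y_{i,t}$ is at most $M_t$ and has mean $\beta_t$.

Given the batches, the terms $\cos Y_{i,t}$ are independent. The conditional mean of the $i$-th term is a nondecreasing function of $(\omega_{i,l})_{l<t}$. The indicators of independent uniform subsets of fixed size are negatively associated \cite{JP83}, which means that nondecreasing functions of disjoint groups of them have nonpositive covariance. Hence distinct terms have nonpositive covariance, and the variance bound follows.
\end{proof}

\begin{lemma}\label{lem:bias}
If $a<1/(2\Lambda)$ and $aT\ge2$, then $\sqrt\cE\ge\beta_{\lfloor T/2\rfloor}/350-n^{-1/2}$. Otherwise $\sqrt\cE\ge1/23-n^{-1/2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:stable} we may assume $a<1/(2\Lambda)\le\frac12$, so that $(1-a)^{1/a}\ge\frac14$. The batch $\mathcal B_t$ is independent of $(S,w^{(t)})$. So the middle term of \eqref{eq:e} has mean $a\,\E[g'(\theta_1^{(t)})M_t]$. Since $0<g'\le1$, Lemma~\ref{lem:compare} gives
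\[
\E[g'(\theta_1^{(t)})M_t]\ge\beta_t\,\E g'(\theta_1^{(t)})-n^{-1/2}.
\]
Unrolling \eqref{eq:e} from $\E e_0=1$ yields
\begin{equation}\label{eq:mean}
\E e_T\ge(1-a)^T+a\sum_{t<T}(1-a)^{T-1-t}\beta_t\,\E g'(\theta_1^{(t)})-n^{-1/2}.
\end{equation}
All terms of the sum are nonnegative. If $aT<2$, then $(1-a)^T\ge\frac1{16}$, and the second claim follows from $\cE\ge\frac12\|e_T\|_{L^2}^2$.

Now let $aT\ge2$. We may assume $\|e_T\|_{L^2}\le1$, since otherwise the claim is trivial. Let $h=\lfloor1/a\rfloor$ and $T-h\le t<T$. By \eqref{eq:e}, $e_T$ is the sum of $(1-a)^{T-t}e_t$, a centered Gaussian independent of $e_t$, and a term of absolute value at most one. Therefore $\frac14\|e_t\|_{L^2}\le2$, and $\|\theta_1^{(t)}\|_{L^2}\le9$. Jensen's inequality gives $\E g'(\theta_1^{(t)})\ge1/82$.

These $h$ times all satisfy $t\ge T/2$. Their weights in \eqref{eq:mean} add up to $1-(1-a)^h\ge1-e^{-1/2}\ge\frac13$. Since $\beta_t$ is nondecreasing, $\E e_T\ge\beta_{\lfloor T/2\rfloor}/246-n^{-1/2}$, which gives the first claim.
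\end{proof}

\begin{lemma}\label{lem:width}
Suppose $a<1/(2\Lambda)$ and $aT\ge2$, and let $\bar\mu=\min\{1,\mu\}$. There is a $j\le\log_2(T/\bar\mu)$ with $c_{\lfloor T/2\rfloor}(\gamma_j,\nu_j)\ge\bar\mu/672$.
\end{lemma}
\begin{proof}
Take the least $j$ with $\gamma_jT\le\bar\mu/8$. Since $\gamma_0T\ge\frac14$, we have $j\ge1$, and so $\gamma_jT>\bar\mu/16$. This implies $2^j<2aT/\bar\mu\le T/\bar\mu$. For $m=\lfloor T/2\rfloor\ge T/3$ we have $\gamma_jm\le\frac14$, and \eqref{eq:gamma} gives $\nu_j^2m\le(8\gamma_jT/\mu)^2\le1$. Now apply Lemma~\ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Use the probabilities \eqref{eq:widths}. In the second case of Lemma~\ref{lem:bias}, parts 1 and 2 are immediate. Part 3 is then vacuous, because $\mu_*\ge1$ for large $C$. So assume $a<1/(2\Lambda)$ and $aT\ge2$.

Part 1 is trivial if $\bar\mu<n^{-1/2}$. Otherwise the index in Lemma~\ref{lem:width} has $p_j\ge c/\log^2(nT)$, and Lemma~\ref{lem:bias} gives the claim.

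For part 2, apply Lemma~\ref{lem:chain} with $\gamma=\gamma_0$, $\nu=0$ and $m=\lfloor1/a\rfloor\le\lfloor T/2\rfloor$. Here $\gamma_0m\in[\frac1{16},\frac18]$, so $\beta_{\lfloor T/2\rfloor}\ge p_0/224$. Lemma~\ref{lem:bias} gives $\cE\ge c$.

For part 3, part 1 gives $\min\{1,\mu\}\le\mu_*<1$, and hence $\mu\le\mu_*$. Also $T\ge2/a>4\Lambda$. Both conclusions follow from Lemma~\ref{lem:dp}.
\end{proof}

\subsection{Failure of GD at High SNR}
\begin{proof}[Proof of Theorem~\ref{thm:pin}]
Use \eqref{eq:loss} with the single width $W=1/(2200ns^2)$ and with $g(x)=\frac W2\sin(2x/W)$. Let $\Lambda\ge4/W$. By \eqref{eq:stable} we may assume $a\le W/8$. Then $\gamma:=\eta/(8nW)=1100a\le\frac13$, and \eqref{eq:psi} gives
\[
|\psi_i^{(t+1)}|\le|\psi_i^{(t)}|-\gamma\sin|\psi_i^{(t)}|.
\]
Consider the event that $\theta_1^{(0)}\le0$ and that at least $98\%$ of the examples have $|\psi_i^{(0)}|\le0.99\pi$. By independence and Markov's inequality, it has probability at least $\frac14$. We work on this event.

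Since $\sin\ge0.03$ on $[0.1,0.99\pi]$, those examples have $|\psi_i^{(t)}|\le0.1$ for all $t\ge t_0:=\lceil110/\gamma\rceil$. Thus $M_t\ge0.95$ for $t\ge t_0$. At all times $\theta_1^{(t+1)}\le(1-a)\theta_1^{(t)}+2a$, so $\theta_1^{(t)}\le2at_0\le0.3$ for $t\le t_0$.

Let $x$ be a multiple of $\pi W$ in $[0.6,0.7]$, and let $t\ge t_0$. If $\theta_1^{(t)}\le x-W/4$, then $\theta_1^{(t+1)}\le x$. If $\theta_1^{(t)}\in[x-W/4,x]$, then $g'(\theta_1^{(t)})M_t\ge0.8>1-\theta_1^{(t)}$, so $\theta_1$ decreases. Hence $\theta_1^{(t)}\le0.7$ for all $t$, and $\cE\ge\frac12\cdot\frac14\cdot0.09>0.01$.
\end{proof}

\section{Signal Learning of DP-GD}
Let $\zeta_t=\frac1n\sum_i\nabla_\theta\ell(w^{(t)};z_i)-\nabla F(\theta^{(t)})$. By Definition~\ref{def:class}, $\|\nabla_\theta\ell(w;z)-\nabla F(\theta)\|\le1$ for all $w$ and $z$.

\begin{lemma}\label{lem:gen}
Let $B=n$ and $\mu\le1$. For any measurable $\R^k$-valued function $h$,
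\[
|\E\langle h(w^{(t)}),\zeta_t\rangle|\le2\mu\,\big(\E\|h(w^{(t)})\|^2\big)^{1/2},
\]
provided that the right-hand side is finite.
\end{lemma}
\begin{proof}
Fix $i$ and put $f(w)=\langle h(w),\nabla_\theta\ell(w;z_i)-\nabla F(\theta)\rangle$, so that $|f|\le\|h\|$. Let $w'$ be the $t$-th iterate when $z_i$ is replaced by an independent copy. Then $w'$ has the law of $w^{(t)}$ and is independent of $z_i$, so $\E f(w')=0$.

Given both datasets, let $P$ and $Q$ be the laws of $w^{(t)}$ and $w'$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:dp} give
\[
|\E_Pf-\E_Qf|\le\big((e^{\mu^2}-1)\,\E_Qf^2\big)^{1/2}\le2\mu\,(\E_Q\|h\|^2)^{1/2}.
\]
Take expectations, apply Jensen's inequality, and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Let $V_t=\E\|\theta^{(t)}-\theta^*\|^2$ and $h(w)=\theta-\alpha\nabla F(\theta)-\theta^*$. Since $\alpha\le1/\Lambda$, we have $\|h(w)\|\le(1-\alpha/4)\|\theta-\theta^*\|$. The vector $\theta^{(t+1)}-\theta^*$ equals $h(w^{(t)})-\alpha\zeta_t$ plus independent Gaussian noise of variance $\alpha^2\sigma_b^2/s^2$ per coordinate. By Lemma~\ref{lem:gen},
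\begin{align*}
V_{t+1}&\le(1-\alpha/4)V_t+4\alpha\mu\sqrt{V_t}+\alpha^2+k\alpha^2\sigma_b^2/s^2\\
&\le(1-\alpha/8)V_t+32\alpha\mu^2+\alpha^2+k\alpha^2\sigma_b^2/s^2 .
\end{align*}
Therefore
\[
V_T\le4e^{-\alpha T/8}+256\mu^2+8\alpha+\frac{8k\alpha T}{(ns\mu)^2}.
\]
The claim follows from $\alpha\le\mu^2$ and $16\log(e/\mu)\le\alpha T\le17\log(e/\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Taking $T=1$, $\sigma_0=0$ and $\eta\to0$ gives $\mathcal R(\mu)\le4$. Together with Theorem~\ref{thm:suf}, this proves the upper bound. For the lower bound, fix a run with privacy level $\mu$.

First suppose $\mu<\infty$. Take $\ell(w;y)=\frac12\|\theta-y\|^2$ on the data domain $\|y\|\le\frac12$. Let $\cD$ be a point mass at some $y\in\{\pm r/\sqrt k\}^k$, where $r=\frac12\min\{1,\sqrt k/(ns\mu)\}$. Flipping one sign of $y$ changes the law of the trajectory by Kullback--Leibler divergence $2r^2(ns\mu)^2/k\le\frac12$, and hence by total variation at most $\frac12$. For uniformly random $y$, each coordinate of $\theta^{(T)}$ therefore fails to have the correct sign with probability at least $\frac14$. So for some $y$,
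\begin{equation}\label{eq:assouad}
\cE\ge\frac{r^2}4=\frac1{16}\min\Big\{1,\frac k{(ns\mu)^2}\Big\}.
\end{equation}

Next take \eqref{eq:loss} with $g=\arctan$. Put all the mass on the width given by Lemma~\ref{lem:width}, or on any width if that lemma does not apply. Lemma~\ref{lem:bias} gives $\sqrt\cE\ge c\bar\mu-n^{-1/2}$. If $\bar\mu\ge2/(c\sqrt n)$, then $\cE\ge c^2\bar\mu^2/4$, and we combine this with \eqref{eq:assouad}. Otherwise $\mu<2/(c\sqrt n)$, since $n$ is large. In that case $ns^2\le1$ makes \eqref{eq:assouad} a constant lower bound.
\end{proof}

\section{The Convex Problem}
Let $\epsilon=1/120$, $\kappa=1/(240\sqrt n)$ and $D=\lfloor(\mu_0/168)^2n\rfloor$. The weights are $w=(p,r,u,v)\in\R\times\R\times\R^D\times\R^D$, and $K=\{(r,u):\|u\|\le\epsilon r\}$. Let $H(x)$ equal $0$ for $x\le0$, equal $x^2/2$ on $[0,1]$, and equal $x-\frac12$ for $x\ge1$. An example is $z=(y,\xi)$ with $y\in[0,\frac14]$ and $\|\xi\|\le\frac14$. The loss is
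\[
\ell(w;z)=(p-y)^2+\tfrac12\operatorname{dist}^2((r,u),K)+\kappa H(1-r)+\langle\xi,v\rangle+\kappa H(\|v\|-3).
\]
Under $\cD$ we have $y=\frac14$, and $\xi$ is uniform on $\{\pm1/(4\sqrt D)\}^D$. The loss is convex and $2$-smooth, and it satisfies \eqref{eq:sens}. The test loss is nonnegative and vanishes at $w^*=(\frac14,1,0,0)$. In this section subscripts denote time, and $\bar\xi$ is the sample mean of the vectors $\xi$.

\begin{lemma}\label{lem:cone}
Let $\Phi=r+\epsilon\|u\|$ and $G=\|u\|-\epsilon r$. A gradient step of size $\eta\le1$ on $\frac12\operatorname{dist}^2(\cdot,K)$ does not increase $\|u\|$ and does not decrease $\Phi$. It preserves $\Phi_+$ and multiplies $G_+$ by $1-\eta$.
\end{lemma}
\begin{proof}
If $G\le0$, the gradient is zero. If $\Phi\le0$, the projection onto $K$ is the origin, so the step multiplies $(r,u)$ by $1-\eta$. Otherwise the gradient is $\frac G{1+\epsilon^2}(-\epsilon,u/\|u\|)$, and $\frac G{1+\epsilon^2}<\|u\|$. The claims follow by substitution in each case.
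\end{proof}

\subsection{Accurate Runs Are Private}
\begin{proof}[Proof of Theorem~\ref{thm:cvx}, part 1]
Suppose $\E L_\cD(w_T)<\kappa/8$. We show that $\mu\le\mu_0$. Since $|\E p_T-\frac14|=\frac14|1-2\eta|^T$, we must have $\eta<1$. Since $H(\frac12)=\frac18$, Jensen's inequality gives
\[
\E\|v_T\|<\tfrac72,\qquad\E r_T>\tfrac12 .
\]
Put $\rho=\eta\sigma_b\sqrt T$ and $Q^2=D\sigma_0^2+D\rho^2+(\eta T)^2/(16n)$. Note that $\kappa\eta T\le Q/60$.

\emph{The run is short.} The vector $v_T$ is within $\kappa\eta T$ of $Y=v_0-\eta T\bar\xi-\eta\sum_tb_t^v$, where $b_t^v$ is the $v$-block of $b_t$. We have $\E\|Y\|^2=Q^2$. Each coordinate of $Y$ is a sum of independent Gaussians and scaled random signs, so $\E\|Y\|^4\le3Q^4$. H\"older's inequality gives $\E\|Y\|\ge Q/\sqrt3$. Hence $\E\|v_T\|\ge Q/2$. It follows that $Q<7$ and $\eta T\le28\sqrt n$.

\emph{The noise is large.} Let $(r'_t,u'_t)$ be the noiseless trajectory from the same initialization. The term $\kappa H(1-r)$ raises $r$ by at most $\kappa\eta$ per step. By Lemma~\ref{lem:cone}, and since $D\ge\epsilon^{-2}$,
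\[
\E r'_T\le\E(r_0+\epsilon\|u_0\|)_++\kappa\eta T\le2\epsilon Q+Q/60\le\tfrac14 .
\]
The $(r,u)$-block of the loss is convex and $2$-smooth, so its gradient step is nonexpansive for $\eta<1$. Each noise step adds $(D+1)\eta^2\sigma_b^2$ to the expected squared distance between the two trajectories. Therefore $\E|r_T-r'_T|\le\rho\sqrt{D+1}$. Since $\E r_T>\frac12$, we obtain $\rho\ge1/(6\sqrt D)$.

Combining the two bounds gives $\mu=\eta T/(n\rho)\le168\sqrt{D/n}\le\mu_0$.
\end{proof}

\subsection{A Private Run Is Accurate}
\begin{proof}[Proof of Theorem~\ref{thm:cvx}, part 2]
Take $\eta=\frac12$, $\sigma_0=0$, $T=\lceil\sqrt n\rceil$ and $\eta\sigma_b=\nu:=2/\sqrt{DT}$. Then $\mu=T\sqrt D/(4n)\le\mu_0$. Put $q=D\nu^2=4/T$ and $\iota=\nu\log n$. Below, $n\to\infty$ with $\mu_0$ fixed, and all $o(1)$ terms are uniform in time. In particular $T\iota=o(1)$.

Gaussian and Bernstein tail bounds show that the following hold together with probability at least $1-n^{-10}$.
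\begin{itemize}
\item At every step, the noise added to $u$ has squared norm in $[0.9q,1.1q]$.
\item At every step, the component of that noise along $u$ and the noise added to $r$ are at most $\iota$ in absolute value.
\item $\|\bar\xi\|\le1/(2\sqrt n)$, and the total noise added to $v$ has norm at most $2.2$.
\end{itemize}
We work on this event. The last item gives $\|v_T\|\le3$.

Let $U_t=\|u_t\|$, and let $\tilde U_t\le U_t$ be the norm after the gradient step and before the noise. As long as $U_t\le3$, we have $U_{t+1}^2-\tilde U_t^2\in[0.8q,1.2q]$. By induction $U_t^2\le1.2qt\le4.8$, so this holds at every step. The increment $\Delta_t=U_{t+1}-\tilde U_t$ thus satisfies
\[
0.4q/U_{t+1}\le\Delta_t\le\min\big\{1.2q/U_{t+1},\sqrt{1.2q}\big\}.
\]
The term $\kappa H(1-r)$ can only increase $r$. So Lemma~\ref{lem:cone} gives
\begin{equation}\label{eq:PhiG}
\Phi_{t+1}\ge\Phi_t+\epsilon\Delta_t-\iota,\qquad G_{t+1}\le\tfrac12(G_t)_++\Delta_t+\iota .
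\end{equation}

It follows that $(G_t)_+=o(1)$, and that $\Phi_l\le\Phi_t+o(1)$ for $0\le l\le t$. Since $(1+\epsilon^2)U_l=G_l+\epsilon\Phi_l$, we get $U_l\le\epsilon\Phi_t+o(1)$ for $l\le t$. Summing the first inequality of \eqref{eq:PhiG} now gives $\Phi_t\ge\sqrt{0.4qt}-o(1)$. Hence
\[
r_t=\Phi_t-\epsilon U_t\ge(1-\epsilon^2)\sqrt{1.6\,t/T}-o(1).
\]
In particular $r_T\ge1$, and $r_t\ge\frac12$ for $t\ge T/2$.

For $t\ge T/2$, either $G_{t+1}\le0$, or $U_{t+1}\ge\epsilon/2$ and $\Delta_t\le2.4q/\epsilon$. The second inequality of \eqref{eq:PhiG} then gives $\operatorname{dist}((r_T,u_T),K)\le(G_T)_+\le Cq$. Both terms involving $H$ vanish at time $T$. So on our event $L_\cD(w_T)\le(p_T-\frac14)^2+C/n$, and $\E(p_T-\frac14)^2=\nu^2=o(1/n)$.

It remains to bound the contribution of the complementary event. Smoothness gives $L_\cD(w)\le\|w-w^*\|^2$. The empirical gradient step is nonexpansive and moves $w^*$ by at most one. Therefore $\|w_T-w^*\|\le2+T+\eta\sum_t\|b_t\|$, and $\E\|w_T-w^*\|^4\le Cn^2$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $Cn^{-4}$.
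\end{proof}

\end{document}
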